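# A sharp bound for block changes along a prescribed sequence of constraint Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some gradient projection methods compute their corrections from an invertible $m\times m$ block $A^1$ of the $n\times m$ matrix of working constraint gradients. We ask how often this block has to be changed. Let $A^2$ consist of the other rows. For a prescribed sequence of full rank matrices whose column space turns through a total angle $L<\pi/2$, we prove that one block satisfies $\|A^2(A^1)^{-1}\|_F\le\sqrt{m(n-m)}\,\tan(\pi/4+L/2)$ throughout. The block can be found in polynomially many operations, and no smaller factor depending only on $L$ is valid. This determines exactly, in the worst case over all dimensions, how many changes are needed to maintain the bound $K\sqrt{m(n-m)}$, $K>1$. A randomized online algorithm maintains that bound with at most $\frac{K+1}{K-1}L$ expected changes, provided the matrices do not depend on its choices. Every deterministic online rule can be forced to make $\sqrt{2n}\,L/\pi$ changes. For a gradient projection iteration whose corrections do depend on the block, the randomized estimate is proved in the limit of small steps, with a fixed working set and any strictly larger conditioning threshold.

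**Key words.** Gradient projection algorithm, Basis selection, Well-conditioned submatrix, Volume sampling, Online algorithm

## 1. Introduction

Our starting point is the problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\quad j\in J,\end{array}\tag{1.1}$$

where $J$ is finite and $f,g_j:R^n\to R$ are twice continuously differentiable. At an iterate $x^k$, a method of gradient projection type [1] forms the $n\times m$ matrix $A_k=(\nabla g_j(x^k),\ j\in J_k)$ of a working set $J_k\subseteq J$. Luo and Wang [2] split the rows of $A_k$ into an invertible square block $A_k^1$ and a remainder $A_k^2$. They obtain a correction and a feasibility direction from systems $(A_k^1)^Ts=b$. Any invertible block is allowed, and it is selected anew at each iteration.

The same splitting underlies reduced gradient methods [3] and coordinate partitioning in mechanics [4]. A new block means new dependent variables, a new sparsity pattern to factorize and, in reduced space methods, new coordinates. It is therefore natural to ask how often the block must be changed if it is to stay well conditioned.

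For a single matrix much is known. A block of maximal volume satisfies

$$\|A^2(A^1)^{-1}\|_F\le\sqrt{m(n-m)},\tag{1.2}$$

see [5]-[6]. Volume sampling satisfies (1.2) in mean square ([7]-[8]), and recent algorithms and refinements are given in [9]-[10].

For a moving matrix, a perturbation argument preserves (1.2) up to a constant while the column space turns through an angle of order $1/\sqrt{m(n-m)}$. This gives $O(\sqrt{m(n-m)})$ changes per radian. Park and Nakatsukasa [11] reuse index sets for parameter dependent matrices with good practical results; see also [12]. They note that perturbation bounds do not explain this. They suggest, without pursuing it, that gradually changing singular vectors should admit fixed well-conditioned index sets.

The closest theorem known to us comes from differential equations. By a result of Nehari [13], see also Schwarz [14], a curve of length less than $\pi/2$ on the unit sphere misses some coordinate hyperplane. Applied to the normalized vector of maximal minors, it gives a block that stays invertible, so the threshold $\pi/2$ below is due to Nehari. It gives no estimate such as (1.2). There are $\binom nm$ normalized minors, and all of them may be exponentially small.

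In this paper we extend (1.2) from one matrix to a sequence, with a loss that does not depend on the dimensions. Let $L$ be the total angle through which the column space turns (Definition 2.1). For a prescribed sequence of rank $m$ matrices with $L<\pi/2$, one block satisfies

$$\max_k\|A_k^2(A_k^1)^{-1}\|_F\le\sqrt{m(n-m)}\,\tan\Big(\frac\pi4+\frac L2\Big).\tag{1.3}$$

For any $L>0$ and $K>1$, the bound $K\sqrt{m(n-m)}$ can then be maintained with at most $\lceil L/\ell_K\rceil-1$ changes, where

$$\ell_K=2\arctan K-\frac\pi2=2\arctan\frac{K-1}{K+1}.\tag{1.4}$$

Both estimates are attained for $n=2$.

We also give a randomized algorithm that does not look ahead. If the matrices do not depend on its choices, it makes at most $2L/\ell_K$ changes in expectation. No deterministic online rule has such a dimension free bound. In the iteration of [2] the iterates do depend on the blocks, and there we prove the estimate only in the limit of small steps with a fixed working set.

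Section 2 introduces the notation and the algorithm. Section 3 proves (1.3) and its consequences, and Section 4 analyses the algorithm. Examples and lower bounds follow in Section 5, and Section 6 concludes.

## 2. Description of Algorithm

Let $1\le m<n$ and $D=m(n-m)$. A *block* is an $m$-element set $S\subset\{1,\dots,n\}$. For any index set $R$, the matrix $A_R$ consists of the rows of $A$ indexed by $R$. For $A\in R^{n\times m}$ of rank $m$ put

$$T_S(A)=A_{S^c}A_S^{-1},\qquad \tau_S(A)=\|T_S(A)\|_F,\tag{2.1}$$

with $\tau_S(A)=\infty$ if $A_S$ is singular. These quantities depend only on the column space of $A$. The rows of $AA_S^{-1}$ are those of $I_m$ and of $T_S(A)$, so

$$\|A_S^{-1}\|_2\le\frac{\sqrt{1+\tau_S(A)^2}}{\sigma_{\min}(A)}.\tag{2.2}$$

The following assumption is in force in all sections.

**H 2.1.** *The matrices $A_0,\dots,A_N\in R^{n\times m}$ have rank $m$.*

We measure motion by the product of the cosines of the principal angles; see [15].

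**Definition 2.1.** *Let $Q,Q'$ be orthonormal bases of the column spaces of $A,A'$, with principal angles $\theta_1,\dots,\theta_m$. The angle between these spaces and the length of the sequence are*

$$\omega(A,A')=\arccos|\det(Q^TQ')|=\arccos\prod_{i=1}^m\cos\theta_i,\qquad L=\sum_{k=1}^N\omega(A_{k-1},A_k).$$

*For blocks $S_0,\dots,S_N$, a change is an index $k\ge1$ with $S_k\ne S_{k-1}$.*

From $1-\prod\cos^2\theta_i\le\sum\sin^2\theta_i\le\prod(1+\tan^2\theta_i)-1$ we get

$$\sin\omega\le\|(I-QQ^T)Q'\|_F\le\tan\omega.\tag{2.3}$$

In particular, $\omega(A,A')\le\frac\pi2\|A'-A\|_F/\sigma_{\min}(A')$. So for Lipschitz continuous and uniformly independent working gradients, $L$ is at most a constant times $\sum_k\|x^k-x^{k-1}\|$.

Two blocks are *neighbours*, written $S'\sim S$, if $|S\cap S'|=m-1$. Every block has $D$ neighbours. Define

$$p_S(Q)=\det Q_S,\qquad r_S(Q)=D^{-1/2}\big(p_{S'}(Q),\ S'\sim S\big)\in R^D.$$

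**Lemma 2.1.** *1) For orthonormal bases $Q,Q'$,*

$$\sum_Sp_S(Q)p_S(Q')=\sum_Sr_S(Q)^Tr_S(Q')=\det(Q^TQ').$$

*2) $A_S$ is invertible if and only if $p_S(Q)\neq0$, and then $\tau_S(A)=\sqrt D\,\|r_S(Q)\|/|p_S(Q)|$.*

*Proof.* 1) The first sum is evaluated by the Cauchy–Binet formula. The second sum contains each term of the first $D$ times, with weight $1/D$.

2) We have $A=QM$ with $M$ invertible. Replacing row $i\in S$ of $Q_S$ by row $j\notin S$ of $Q$ multiplies the determinant by the entry $(j,i)$ of $T_S(A)$. Square and sum over $i$ and $j$. ∎

The algorithm keeps a block until it fails, and then draws a new one at random. We write $t_+=\max\{t,0\}$.

**Algorithm:**

Choose $K>1$, put $\Gamma_0=K\sqrt D$, and choose $\Gamma\ge\Gamma_0$. Set $k=0$.

**Step 1** *Test:* Receive $A_k$. If $k\ge1$ and $\tau_{S_{k-1}}(A_k)\le\Gamma$, set $S_k=S_{k-1}$ and go to Step 3.

**Step 2** *New block:* Compute an orthonormal basis $Q_k$ of the column space of $A_k$.

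 **Step 2.1:** Draw a block $S$ with probability $p_S(Q_k)^2$.

 **Step 2.2:** With probability $\big(1-\tau_S(A_k)/\Gamma_0\big)_+^2$, set $S_k=S$ and go to Step 3. Otherwise return to Step 2.1.

**Step 3** *Update:* Use $A_k^1=(A_k)_{S_k}$ in the current iteration. If $k=N$, stop. Otherwise increase $k$ by one and return to Step 1.

**Remark 1.** In every run, $\tau_{S_k}(A_k)\le\Gamma$ for all $k$. A change occurs exactly when Step 2 is entered with $k\ge1$. If the size of the working set varies, our results apply to each stretch on which it is constant.

**Remark 2.** Step 2.1 is volume sampling, which can be carried out in $O(nm^2)$ operations [8]. For dense matrices the test has the same operation bound. The aim is thus to keep the same block for a long time, not to save dense arithmetic.

## 3. Existence of a Common Block

In this section the sequence $A_0,\dots,A_N$ is prescribed. The idea is to bound the smallest value of $|p_S|$ and the largest value of $\|r_S\|$ along the sequence by quadratic forms, which can then be summed over all blocks.

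Let $\omega_1,\dots,\omega_N>0$ have sum $L<\pi/2$. Put

$$t_k=\omega_1+\dots+\omega_k,\qquad a=\frac\pi4-\frac L2,\qquad\kappa=\cot a=\tan\Big(\frac\pi4+\frac L2\Big),$$

and $w_k=\cot(a+t_k)+\tan(a+t_k)>0$. For a sequence $y=(y_0,\dots,y_N)$ in a Euclidean space define

$$G(y)=\sum_{k=1}^N\frac{\cos\omega_k\,(\|y_{k-1}\|^2+\|y_k\|^2)-2y_{k-1}^Ty_k}{\sin\omega_k},$$

$$\Phi^-(y)=\kappa^{-1}(\|y_0\|^2+\|y_N\|^2)-G(y),\qquad\Phi^+(y)=\kappa(\|y_0\|^2+\|y_N\|^2)+G(y).$$

The case $N=0$, $L=0$ is allowed. The first lemma uses Legendre's classical device of completing a square with a solution of a Riccati equation [16].

**Lemma 3.1.** *For every $y$ and every $k=0,\dots,N$,*

$$\Phi^-(y)\le w_k\|y_k\|^2\le\Phi^+(y).$$

*Proof.* On $[t_{k-1},t_k]$ set

$$y(t)=\frac{\sin(t_k-t)\,y_{k-1}+\sin(t-t_{k-1})\,y_k}{\sin\omega_k}.$$

This function is continuous and satisfies $\ddot y=-y$ on each piece. Integration by parts on each piece gives

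$$G(y)=\int_0^L\big(\|\dot y\|^2-\|y\|^2\big)\,dt.$$

If a scalar function $u$ satisfies $\dot u=-(1+u^2)$, then

$$\|\dot y\|^2-\|y\|^2=\|\dot y-uy\|^2+\frac d{dt}\big(u\|y\|^2\big)\ge\frac d{dt}\big(u\|y\|^2\big).\tag{3.1}$$

Since $a+L=\pi/2-a$, both $u_1=\cot(a+t)$ and $u_2=-\tan(a+t)$ are solutions on $[0,L]$. They satisfy

$$u_1(0)=\kappa,\quad u_1(L)=\kappa^{-1},\quad u_2(0)=-\kappa^{-1},\quad u_2(L)=-\kappa,\quad u_1(t_k)-u_2(t_k)=w_k.$$

Integrating (3.1) with $u_1$ on $[0,t_k]$ and $u_2$ on $[t_k,L]$ yields

$$G(y)\ge w_k\|y_k\|^2-\kappa(\|y_0\|^2+\|y_N\|^2).$$

Using $u_2$ first and $u_1$ second yields

$$G(y)\ge-w_k\|y_k\|^2+\kappa^{-1}(\|y_0\|^2+\|y_N\|^2).$$

These are the two assertions. ∎

Call a pair $(\alpha,\beta)\in R^2$ *positive* if $\alpha>0$, or if $\alpha=0$ and $\beta>0$. If a finite sum of pairs is positive, then so is at least one of its terms.

**Lemma 3.2.** *For each block $S$, let $p_S=(p_S^0,\dots,p_S^N)$ be a sequence of numbers and $r_S=(r_S^0,\dots,r_S^N)$ a sequence of vectors. Suppose that for all $k$*

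$$\sum_S(p_S^k)^2=\sum_S\|r_S^k\|^2=1,\qquad\sum_Sp_S^{k-1}p_S^k\ge\cos\omega_k,\qquad\sum_S(r_S^{k-1})^Tr_S^k\ge\cos\omega_k.$$

*Put $E(S)=\big(\kappa^2\Phi^-(p_S)-\Phi^+(r_S),\ \Phi^-(p_S)\big)$. Then*

*1) $\sum_SE(S)$ is positive, and hence some $E(S)$ is positive;*

*2) if $E(S)$ is positive, then $p_S^k\neq0$ and $\|r_S^k\|\le\kappa|p_S^k|$ for all $k$.*

*Proof.* 1) The hypotheses give $\sum_SG(p_S)\le0$ and $\sum_SG(r_S)\le0$. Hence $\sum_S\Phi^-(p_S)\ge2/\kappa$ and $\sum_S\Phi^+(r_S)\le2\kappa$. So the first component of $\sum_SE(S)$ is nonnegative and the second is strictly positive.

2) Lemma 3.1 gives $\Phi^+(r_S)\ge0$. Positivity of $E(S)$ therefore implies $\Phi^-(p_S)>0$ and $\Phi^+(r_S)\le\kappa^2\Phi^-(p_S)$. By Lemma 3.1 again, $p_S^k\ne0$ and

$$w_k\|r_S^k\|^2\le\Phi^+(r_S)\le\kappa^2\Phi^-(p_S)\le\kappa^2w_k(p_S^k)^2.\qquad∎$$

**Theorem 3.3.** *If $A_0,\dots,A_N$ has length $L<\pi/2$, then there is a block $S$ such that*

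$$\tau_S(A_k)\le\sqrt{m(n-m)}\,\tan\Big(\frac\pi4+\frac L2\Big),\qquad k=0,\dots,N.$$

*It can be found deterministically with a number of exact arithmetic operations, comparisons and square roots that is polynomial in $n$ and $N$.*

*Proof.* Delete every matrix whose column space equals that of its predecessor, so that $\omega_k=\omega(A_{k-1},A_k)>0$. Choose orthonormal bases successively with $\det(Q_{k-1}^TQ_k)=\cos\omega_k$. By Lemma 2.1, the data $p_S^k=p_S(Q_k)$ and $r_S^k=r_S(Q_k)$ satisfy the hypotheses of Lemma 3.2. Every block with positive $E(S)$ then has the required property.

To find one we use conditional sums, in the spirit of the derandomization in [17]. For $R\subseteq\{1,\dots,n\}$ put $\mathcal E(R)=\sum_{S\subseteq R}E(S)$. This pair is positive for the full set, and

$$\sum_{i\in R}\mathcal E(R\setminus\{i\})=(|R|-m)\,\mathcal E(R).$$

So we can delete one index at a time, keeping $\mathcal E(R)$ positive, until $|R|=m$. This takes at most $n^2$ evaluations of $\mathcal E$.

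Each component of $\mathcal E(R)$ is a linear combination of the sums $\sum_{S\subseteq R}p_S^kp_S^l$ and $\sum_{S\subseteq R}(r_S^k)^Tr_S^l$ with $|k-l|\le1$. The coefficients are obtained from the numbers $\cos\omega_k$ by square roots and the addition formulas, since $\kappa^2=(1+\sin L)/(1-\sin L)$. By Cauchy–Binet,

$$\det\big((Q_k)_R^T(Q_l)_R+z\,(Q_k)_{R^c}^T(Q_l)_{R^c}\big)=\sum_Sz^{|S\setminus R|}p_S^kp_S^l=c_0+c_1z+\dots+c_mz^m,$$

and $c_0,c_1$ follow by interpolation from $m+1$ determinants. The first of our two sums is $c_0$.

For the second, count the neighbours of a block $S'$ that lie inside $R$. There are $m(|R|-m)$ if $S'\subseteq R$, there are $|R|-m+1$ if $|S'\setminus R|=1$, and there are none otherwise. The second sum is therefore

$$\frac{m(|R|-m)\,c_0+(|R|-m+1)\,c_1}{D}.\qquad∎$$

**Theorem 3.4.** *Let $K>1$, and let $A_0,\dots,A_N$ have length at most $L$, where $L>0$. Then there are blocks $S_0,\dots,S_N$ with $\tau_{S_k}(A_k)\le K\sqrt{m(n-m)}$ and with at most $\lceil L/\ell_K\rceil-1$ changes.*

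*Proof.* Group the indices $k$ according to which of the intervals $[0,\ell_K],(\ell_K,2\ell_K],\dots$ contains the length of $A_0,\dots,A_k$. There are at most $\lceil L/\ell_K\rceil$ nonempty groups. Each is a run of consecutive matrices of length at most $\ell_K<\pi/2$. Apply Theorem 3.3 to each run, noting that $\tan(\pi/4+\ell_K/2)=K$. ∎

If the right hand sides of the linear systems are also prescribed, the dimensional factor can be reduced. Let $b_k\in R^m\setminus\{0\}$. Denote by $\bar s^k$ the least norm solution of $A_k^Ts=b_k$, and by $s^k(S)$ the solution supported on an invertible block $S$. Put

$$U_k=\{A_kz:\ b_k^Tz=0\},\qquad\widehat L=\sum_{k=1}^N\max\{\omega(A_{k-1},A_k),\ \omega(U_{k-1},U_k)\}.$$

The angle between the $(m-1)$-dimensional spaces $U_k$ is defined as before, and is zero if $m=1$. For the feasibility direction of [2], $b_k$ is a multiple of $e=(1,\dots,1)^T$, and $U_k$ is spanned by the differences of the working gradients.

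**Theorem 3.5.** *If $\widehat L<\pi/2$, then some block $S$ is invertible for all $k$ and satisfies*

$$\|s^k(S)\|\le\sqrt{n-m+1}\,\tan\Big(\frac\pi4+\frac{\widehat L}2\Big)\|\bar s^k\|,\qquad k=0,\dots,N.$$

*Proof.* The space $U_k$ is the orthogonal complement of $\bar s^k$ in the column space of $A_k$. Let $W_k$ be an orthonormal basis of $U_k$, and let $Q_k=(W_k,\ \bar s^k/\|\bar s^k\|)$. Then $A_k^Ts=b_k$ is equivalent to $Q_k^Ts=\|\bar s^k\|e_m$. Put

$$p_S^k=\det(Q_k)_S,\qquad r_S^k=(n-m+1)^{-1/2}\big(\det(W_k)_{S\setminus\{i\}},\ i\in S\big),$$

where an empty determinant equals $1$. When $p_S^k\ne0$, Cramer's rule gives

$$\|s^k(S)\|/\|\bar s^k\|=\sqrt{n-m+1}\;\|r_S^k\|/|p_S^k|.$$

This ratio depends only on the two spaces, so we may delete the steps that contribute zero to $\widehat L$.

Every set of $m-1$ indices lies in $n-m+1$ blocks. Hence $\sum_S(r_S^k)^Tr_S^l=\det(W_k^TW_l)$. Multiply each family $(p_S^k)_S$ and each family $(r_S^k)_S$ by a sign so that consecutive inner products are nonnegative. Lemma 3.2 now applies, with $\omega_k$ equal to the $k$-th term of $\widehat L$. ∎

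## 4. Number of Block Changes of Algorithm

We now turn to the online algorithm. Put $c=(K+1)/(K-1)$. For a matrix $A$ with orthonormal basis $Q$, define two vectors indexed by the blocks:

$$\psi_S(A)=\big(|p_S(Q)|-\|r_S(Q)\|/K\big)_+,\qquad\phi(A)=\psi(A)/\|\psi(A)\|.$$

**Lemma 4.1.** *1) $\|\psi(A)\|\ge1-1/K$, and $\phi_S(A)>0$ implies $\tau_S(A)<\Gamma_0$.*

*2) Step 2 returns $S$ with probability $\phi_S(A_k)^2$. The expected number of draws is at most $K^2/(K-1)^2$.*

*3) The angle $\alpha$ between $\phi(A)$ and $\phi(A')$ satisfies $\sin\alpha\le c\,\omega(A,A')$.*

*Proof.* By Lemma 2.1 and the Cauchy–Schwarz inequality,

$$\|\psi\|\ge\sum_S\psi_S|p_S|\ge1-\frac1K\sum_S\|r_S\|\,|p_S|\ge1-\frac1K.$$

Moreover $\psi_S=|p_S|(1-\tau_S/\Gamma_0)_+$. So one pass through Steps 2.1 and 2.2 accepts $S$ with probability $\psi_S^2$. This proves 1) and 2).

For 3), choose the bases so that $\det(Q^TQ')=\cos\omega$. Lemma 2.1 gives

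$$\sum_S(p_S-p_S')^2=\sum_S\|r_S-r_S'\|^2=2-2\cos\omega\le\omega^2.$$

Since $|\psi_S-\psi_S'|\le|p_S-p_S'|+\|r_S-r_S'\|/K$, we get $\|\psi-\psi'\|\le(1+1/K)\omega$. Finally $\|\psi\|\sin\alpha\le\|\psi-\psi'\|$, and 1) completes the proof. ∎

Our potential function is a squared Bhattacharyya coefficient. For nonnegative vectors $\mu,\phi$ indexed by the blocks, with $\|\phi\|=1$, let

$$F(\mu,\phi)=\Big(\sum_S\phi_S\sqrt{\mu_S}\Big)^2.$$

The following properties are standard.

**Lemma 4.2.** *1) $F(\lambda\mu,\phi)=\lambda F(\mu,\phi)$ for $\lambda\ge0$, and $F(\mu+\mu',\phi)\ge F(\mu,\phi)+F(\mu',\phi)$.*

*2) If $\mu$ is a probability vector, then $F(\mu,\phi)\le1$ and $|F(\mu,\phi)-F(\mu,\phi')|\le\sin\alpha$, where $\alpha$ is the angle between $\phi$ and $\phi'$.*

*Proof.* 1) Expand the square and use $\sqrt{(u+u')(v+v')}\ge\sqrt{uv}+\sqrt{u'v'}$.

2) The vector $\sqrt\mu$ has norm one, and $\|\phi\phi^T-\phi'\phi'^T\|_2=\sin\alpha$. ∎

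We allow the matrices to depend weakly on the choices of the algorithm.

**H 4.1.** *Each $A_k$ is a function of $S_0,\dots,S_{k-1}$. There is a nonrandom sequence $\bar A_0,\dots,\bar A_N$ of rank $m$ matrices, of length $\bar L$, such that $\omega(A_k,\bar A_k)\le\eta$ for all $k$ in every run, where*

$$0\le c\eta<1,\qquad\tan\eta\le\frac{\Gamma-\Gamma_0}{(1+\Gamma)^2}.$$

**Lemma 4.3.** *Under H 4.1, $\tau_S(\bar A_k)\le\Gamma_0$ implies $\tau_S(A_k)\le\Gamma$ in every run.*

*Proof.* Let $Q,\bar Q$ be orthonormal bases for $A_k,\bar A_k$, with the rows in $S$ listed first. Put $\bar T=T_S(\bar A_k)$ and $Z=(-\bar T,\ I)$. Then $Z\bar Q=0$ and $\|Z\|_2\le1+\Gamma_0$. By (2.3), the matrix

$$Y=Q_{S^c}-\bar TQ_S=Z(I-\bar Q\bar Q^T)Q$$

satisfies

$$\varepsilon:=\|Y\|_F\le(1+\Gamma_0)\tan\eta\le\frac{\Gamma-\Gamma_0}{1+\Gamma}<1.$$

A unit vector $z$ with $Q_Sz=0$ would have $\|Yz\|=1$. Hence $Q_S$ is invertible, and $T_S(A_k)-\bar T=YQ_S^{-1}$. With $\tau=\tau_S(A_k)$, inequality (2.2) applied to $Q$ gives $\tau\le\Gamma_0+\varepsilon(1+\tau)$. Therefore

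$$1+\tau\le\frac{1+\Gamma_0}{1-\varepsilon}\le1+\Gamma.\qquad∎$$

**Theorem 4.4.** *Let $\mathcal C$ be the number of changes made by the algorithm. Under H 4.1,*

$$\mathbb E\,\mathcal C\le\frac{c\bar L+c^2\eta^2}{1-c^2\eta^2}.$$

*In particular, if the sequence $A_0,\dots,A_N$ does not depend on the chosen blocks and has length $L$, then for every $\Gamma\ge K\sqrt{m(n-m)}$*

$$\mathbb E\,\mathcal C\le\frac{K+1}{K-1}\,L\le\frac{2L}{\ell_K}.$$

*Proof.* Let $\mu^k$ be the distribution of $S_k$, and let $\delta_k$ be the probability of a change at step $k$. Put $\phi^k=\phi(\bar A_k)$ and $F_k=F(\mu^k,\phi^k)$. Squaring componentwise, Lemma 4.1 3) gives, in every run,

$$F\big(\phi(A_k)^2,\phi^k\big)=\big(\phi(A_k)^T\phi^k\big)^2\ge1-c^2\eta^2.\tag{4.1}$$

In particular $F_0\ge1-c^2\eta^2$.

For $k\ge1$ write $\mu^k=\mu'+\mu''$, where $\mu'$ comes from the runs that keep the block at step $k$ and $\mu''$ from those that change it.

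If $\phi_S^k>0$, then $S$ passes the test at step $k$ in every run, by Lemmas 4.1 1) and 4.3. For such $S$ we have $\mu'_S=\mu_S^{k-1}$. Lemmas 4.2 2) and 4.1 3) then give

$$F(\mu',\phi^k)=F(\mu^{k-1},\phi^k)\ge F_{k-1}-c\,\omega(\bar A_{k-1},\bar A_k).$$

By Lemma 4.1 2), $\mu''$ is a nonnegative combination of vectors $\phi(A_k)^2$, one for each history $S_0,\dots,S_{k-1}$ that leads to a change. The weights add up to $\delta_k$. Lemma 4.2 1) and (4.1) give $F(\mu'',\phi^k)\ge(1-c^2\eta^2)\delta_k$. Using Lemma 4.2 1) once more,

$$F_k\ge F_{k-1}-c\,\omega(\bar A_{k-1},\bar A_k)+(1-c^2\eta^2)\delta_k.$$

Sum over $k$. Since $F_N\le1$ and $\mathbb E\,\mathcal C=\sum_k\delta_k$, the first assertion follows.

For the second, take $\bar A_k=A_k$ and $\eta=0$. By (1.4), $c=\cot(\ell_K/2)\le2/\ell_K$. ∎

The second assertion covers, in exact arithmetic, any method that uses the block only to solve linear systems whose solutions do not depend on it.

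In [2] the correction itself is supported on the block. Fix a working set of $m$ constraints, let $g$ be the vector of these constraints and $A(x)$ the matrix of their gradients. Where $A(x)$ has rank $m$, put $P=I-A(A^TA)^{-1}A^T$. For $h>0$ and $\xi\in(2,3)$ consider

$$\begin{cases}d^k=-hP(x^k)\nabla f(x^k)-A_k(A_k^TA_k)^{-1}g(x^k),\qquad A_k=A(x^k),\\ A_k^Ts^k=-\|d^k\|^\xi e-g(x^k+d^k),\qquad s_i^k=0\ \text{ for } i\notin S_k,\\ x^{k+1}=x^k+d^k+s^k.\end{cases}\tag{4.2}$$

This is the step of [2] with the metric $hI$, when the multiplier estimates are positive and the attempted search succeeds.

**Theorem 4.5.** *Let $x(t)$, $0\le t\le t_*$, solve $\dot x=-P(x)\nabla f(x)$, with $g(x(0))=0$ and with $A(x(t))$ of rank $m$. Put*

$$\Lambda=\int_0^{t_*}\Big\|P\,\frac{dA}{dt}\,(A^TA)^{-1/2}\Big\|_F\,dt,$$

*where the matrices are evaluated along $x(t)$. Generate $x^k$, $kh\le t_*$, by (4.2) from $x^0=x(0)$, with the blocks chosen by the algorithm for a fixed $\Gamma>K\sqrt{m(n-m)}$. Then the iteration is well defined for all small $h$, and*

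$$\limsup_{h\to0}\ \mathbb E\,\mathcal C\le\frac{K+1}{K-1}\,\Lambda.$$

*Proof.* Choose $\rho>0$ such that $A$ has rank $m$ on the compact set of points within distance $\rho$ of the curve. The field $v=-P\nabla f$ is continuously differentiable near this set. All constants below are independent of $h$, of $k$ and of the chosen blocks.

Put $\Delta_k=\|x^k-x(kh)\|$. We show by induction that, for small $h$, we have $\Delta_k\le\rho$ and $\|g(x^k)\|\le h^2$. Both hold for $k=0$. Suppose that they hold up to $k$, and that $(k+1)h\le t_*$.

Then $d^k=hv(x^k)+O(h^2)$ and $g(x^k)+A_k^Td^k=0$, so $g(x^k+d^k)=O(h^2)$. By Remark 1 and (2.2), $s^k=O(h^2)$. Therefore

$$g(x^{k+1})=g(x^k+d^k)+A_k^Ts^k+O(h^3)=O(h^\xi),$$

which has norm at most $h^2$ for small $h$. Moreover $x^{k+1}=x^k+hv(x^k)+O(h^2)$, so $\Delta_{k+1}\le(1+Ch)\Delta_k+Ch^2$ for a constant $C$. Iterating this inequality gives

$$\Delta_{k+1}\le h\big(\exp(Ct_*)-1\big)\le\rho$$

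for small $h$. The induction is complete.

Put $\bar A_k=A(x(kh))$. We have shown that $\Delta_k=O(h)$ in every run. Hence H 4.1 holds for small $h$, with $\eta=O(h)$. Taking $Q'=\bar A_k(\bar A_k^T\bar A_k)^{-1/2}$ in (2.3), we find uniformly in $k$ that

$$\omega(\bar A_{k-1},\bar A_k)=h\,\Big\|P\,\frac{dA}{dt}\,(A^TA)^{-1/2}\Big\|_F\bigg|_{t=kh}+o(h).$$

Thus $\bar L\to\Lambda$, and Theorem 4.4 gives the result. ∎

How small $h$ has to be depends on the problem and on the dimensions.

## 5. Examples and Lower Bounds

In this section we test the estimates on explicit sequences. For a nonzero vector $u\in R^{n-m+1}$ put

$$A[u]=\begin{pmatrix}I_{m-1}&0\\0&u\end{pmatrix}.$$

The invertible blocks of $A[u]$ are the sets $\{1,\dots,m-1\}\cup\{m-1+i\}$ with $u_i\ne0$. The angle $\omega(A[u],A[u'])$ is the angle between the lines through $u$ and $u'$.

**Proposition 5.1.** *1) For $n=2$, $m=1$, the bounds of Theorems 3.3 and 3.4 are attained for all admissible $L$ and $K$.*

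*2) For all $m<n$, there are arbitrarily long sequences on which invertibility alone requires one change per length $\pi/2$.*

*3) For all $m<n$ and $\widehat L<\pi/2$, the bound of Theorem 3.5 is optimal within a factor $\sqrt3$.*

*Proof.* 1) For $A=(\cos\vartheta,\sin\vartheta)^T$ with $0<\vartheta<\pi/2$, we have $\tau_{\{1\}}=\tan\vartheta$ and $\tau_{\{2\}}=\cot\vartheta$. On the two-term sequence $\vartheta=\pi/4\pm L/2$, each block therefore reaches the value $\tan(\pi/4+L/2)$.

For Theorem 3.4 let $N=\lceil L/\ell_K\rceil-1$, so that $N\ell_K<L$. Choose $\ell\in(\ell_K,\pi/2)$ with $N\ell\le L$, and alternate $N$ times between $\vartheta=\pi/4\pm\ell/2$. Each of the two matrices has exactly one block with $\tau\le K$, and these blocks differ. So $N$ changes are necessary.

2) Alternate between $A[e_1]$ and $A[e_2]$.

3) Let $q=n-m+1$ and $j=\lfloor q/2\rfloor$. Let $u(\vartheta)$ have $j$ entries $\cos\vartheta/\sqrt j$, then $j$ entries $\sin\vartheta/\sqrt j$, and a final zero if $q$ is odd. Take the two matrices $A[u(\pi/4\pm\widehat L/2)]$ and $b_k=e_m$. Then $U_0=U_1$ and $\|\bar s^k\|=1$. Every invertible block has

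$$\max_k\|s^k(S)\|=\frac{\sqrt j}{\cos(\pi/4+\widehat L/2)}=\sqrt{\frac{2j}{1-\sin\widehat L}}.$$

The bound of Theorem 3.5 equals $\sqrt{q(1+\sin\widehat L)/(1-\sin\widehat L)}$, and $q\le3j$. ∎

The next result shows that an online rule needs randomization to obtain a dimension free bound.

**Theorem 5.2.** *Let $1\le m<n$ and $N\ge1$. Suppose that a deterministic rule selects an invertible block of $A_k$ from the knowledge of $A_0,\dots,A_k$. Then there is a sequence $A_0,\dots,A_N$ of length at most $\pi N/\sqrt{2n}$ on which the rule makes $N$ changes.*

*Proof.* Let $q=\max\{m,n-m\}+1$, so that $q-1\ge n/2$. We attach a matrix to each nonzero $u\in R^q$.

If $q=n-m+1$, we take $A[u]$. Otherwise $q=m+1$, and we take a basis of $u^\perp\times\{0\}\subset R^{m+1}\times R^{n-m-1}$. Its invertible blocks are the sets $\{1,\dots,m+1\}\setminus\{i\}$ with $u_i\neq0$. In both cases the invertible blocks correspond to the indices $i$ with $u_i\ne0$, and $\omega$ is the angle between the lines through the vectors.

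Start with $u^0=e-e_1$. If the rule selects the index $i$ at step $k-1$, put $u^k=e-e_i$. Then the rule must change its block at every step. Each step has an angle $\omega$ with $\cos\omega=(q-2)/(q-1)$. Since $1-\cos\omega\ge4\omega^2/\pi^2$ on $[0,\pi/2]$,

$$\omega\le\frac{\pi}{2\sqrt{q-1}}\le\frac\pi{\sqrt{2n}}.\qquad∎$$

**Remark 3.** The same construction defeats a randomized rule if the matrices may react freely to its choices. All its vectors lie within the angle $\arcsin q^{-1/2}$ of $e$, so the tolerance $\eta$ in H 4.1 must shrink with $n$. Also, the $q$ matrices attached to $e-e_1,\dots,e-e_q$ have no common invertible block. The length in Theorem 3.3 therefore cannot be replaced by the diameter.

**Remark 4.** Threshold pivoting asks that all entries of $T_S(A)$ have modulus at most some $\gamma\ge1$. This criterion admits no dimension free bound, even for prescribed sequences. For $m=1$, it accepts only the block $\{1\}$ for $e+\gamma e_1$ and only the block $\{2\}$ for $e+\gamma e_2$. Yet the sine of the angle between these vectors is at most $\gamma\sqrt{2/n}$.

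Table 1 lists the constants of Theorems 3.4 and 4.4 and Lemma 4.1 for prescribed sequences. The entries are rounded values of the formulas, not results of numerical runs, and they hold for all $m<n$.

**Table 1** Bounds for the threshold $K\sqrt{m(n-m)}$

| $K$ | $\ell_K$ | Changes per radian, sequence known | Expected changes per radian, online | Expected draws per new block |
|---|---|---|---|---|
| 1.5 | 0.395 | 2.533 | 5 | 9 |
| 2 | 0.644 | 1.554 | 3 | 4 |
| 3 | 0.927 | 1.078 | 2 | 2.25 |
| 5 | 1.176 | 0.850 | 1.5 | 1.563 |
| $\to\infty$ | 1.571 | 0.637 | 1 | 1 |

## 6. Conclusion

Along a prescribed sequence of full rank constraint Jacobians, the number of block changes needed to stay within a fixed factor $K>1$ of (1.2) is bounded in terms of the turning of the normal space alone. One block serves for any length below $\pi/2$, at the price of the factor $\tan(\pi/4+L/2)$, which is the best possible among factors independent of the dimensions. A randomized online rule comes within a factor two of the best dimension free rate, while deterministic online rules can lose a factor of order $\sqrt n$.

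Two questions remain open. We have not determined the best constant in Theorem 3.3 for each pair $(m,n)$. For corrections supported on the block, we have proved the dimension free estimate only in the limit of small steps.
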